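\documentclass[runningheads]{llncs}
\usepackage{latexsym,amsmath,amssymb}

\newcommand{\LN}{LTK_r^{\mathbf N}}
\newcommand{\N}{{\mathbf N}}
\newcommand{\Bs}{\Box_{\sim}}
\newcommand{\Ds}{\Diamond_{\sim}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\HH}{{\mathbf H}}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\eqv}{\leftrightarrow}

\begin{document}

\title{Multi-Agent Temporal Logic of Knowledge $LTK_r$ with Next: Every Proof System Is Simulated by an Admissible Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{$LTK_r$ with Next: Proof Systems and Admissible Rules}
\institute{}
\maketitle

\begin{abstract}
We study how far admissible rules can shorten proofs in a logic of knowledge and time. The logic $\LN$ adds to the linear intransitive logic $LTK_r$ an operator that follows an information point to the next moment. In its models time eliminates points, while the relations of the agents stay fixed. It is a decidable, finitely axiomatizable, conservative extension of $LTK_r$. For two or more agents we prove that its admissible rules are as powerful as possible. For every Cook--Reckhow proof system $P$ for $\LN$ there is an admissible rule, with one premise and no parameters, such that the standard Hilbert calculus with this rule p-simulates $P$. Consequently, for two or more agents, the logic has no strongest Frege system with respect to p-simulation, its admissible rules are not recursively enumerable, and it has a polynomially bounded Frege system if and only if $\mathrm{NP}=\mathrm{EXPTIME}$. Moreover, one admissible rule shortens proofs in the standard calculus exponentially.
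\end{abstract}

\noindent{\bf Keywords:} Temporal logic, Logic of knowledge, Admissible rules, Frege systems, Proof complexity

\section{Introduction}

Multi-modal logics with operators for time and knowledge are a standard tool for reasoning about agents that take part in a computation \cite{fhmv}. A calculus for such a logic can be enlarged by any \emph{admissible} rule, that is, any rule under which the set of theorems is closed. No new theorems appear, but the old ones may get shorter proofs. This paper asks how much shorter.

Admissibility goes back to Lorenzen \cite{lor}. Rybakov found algorithms recognizing it in intuitionistic logic and in many transitive modal logics \cite{ryb}, and Ghilardi connected it with unification \cite{ghi}. For intransitive time, Lukyanchuk and Rybakov announced such an algorithm for the logic of knowledge $LTK_r$ \cite{lr14}; see also \cite{lr15}. Admissibility is undecidable in ${\bf K}$ with the universal modality \cite{wz} and, by a recent result of Pawlowski, in ${\bf K}$ itself \cite{paw}.

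The classical results on lengths of proofs suggest that admissible rules are of little help. Call a finite complete set of admissible rules a \emph{Frege system}. All Frege systems for classical logic are polynomially equivalent \cite{cr}. Mints and Kojevnikov proved the same for intuitionistic logic \cite{mk}, and Je\v r\'abek for a family of modal logics including ${\bf K4}$, ${\bf S4}$ and ${\bf GL}$ \cite{jer}. Thus the exponential lower bounds of Hrube\v s \cite{hru} for these logics survive the addition of any finite set of admissible rules. Related feasibility results for intuitionistic modal logics are given in \cite{aj}.

In this paper we show that the opposite extreme occurs one operator away from $LTK_r$. A frame for $LTK_r$ is a chain of clusters of information points, and the language cannot follow a particular point from one cluster to the next. We add an operator $\N$ that does so. A point either survives to the next moment or is eliminated, and the agents' relations between surviving points do not change. This is the familiar setting of synchronous agents with perfect recall and ``no miracles'' who observe a public event \cite{bghp}. The resulting logic $\LN$ is decidable, is conservative over $LTK_r$, and has a simple Hilbert calculus $\HH$. For at least two agents we prove the following.

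\begin{itemize}
\item For \emph{every} proof system $P$ for $\LN$, in the sense of Cook and Reckhow, there is an admissible rule $\rho_P$ such that $\HH+\rho_P$ p-simulates $P$ (Theorem~\ref{main}). It is an ordinary schematic rule, without parameters or side conditions.
\item No Frege system for $\LN$ p-simulates all the others, and the admissible rules are not recursively enumerable. Superpolynomial lower bounds for all its Frege systems are equivalent to $\mathrm{NP}\ne\mathrm{EXPTIME}$ (Theorem~\ref{cons}).
\item One admissible rule gives an exponential speed-up over $\HH$ (Theorem~\ref{gap}).
\end{itemize}

The closest earlier result is due to Kraj\'\i\v cek and Pudl\'ak \cite{kp}: every classical proof system is p-simulated by extended Frege with an infinite family of axioms expressing its soundness. We also use such a reflection argument. However, finitely many valid axioms give at most a linear gain, so our reflection principle is not a valid formula. It is a single formula that is true only in specially built clusters. Up to bisimulation, every model can be given a past that begins with such a cluster, and therefore an admissible rule can discharge the principle. Two auxiliary devices are borrowed. Coding relations by marked intermediate points goes back to Thomason \cite{tho}. Merging several instances of a formula by selecting the first false one is used by Pawlowski \cite{paw}.

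\section{Preliminary Definitions and Facts}

Throughout, the number $k\ge2$ of agents is fixed. Formulas of $LTK_r$ are built from letters $p_0,p_1,\dots$ with $\top,\neg,\wedge$ and $\Box_T,\Bs,\Box_1,\dots,\Box_k$. The other connectives and the diamonds are abbreviations. The symbol $\Box$ without an index stands for any of $\Bs,\Box_1,\dots,\Box_k$.

An \emph{$LTK_r$-frame} \cite{lr14} is a finite or infinite sequence of disjoint nonempty clusters, each carrying equivalence relations $R_1,\dots,R_k$. The operator $\Box_i$ ranges over the present $R_i$-class, and $\Bs$ over the present cluster. The operator $\Box_T$ ranges over the present cluster and the next one, if there is one. The logic $LTK_r$ consists of the formulas valid in these frames.

We add a unary operator $\N$. The \emph{time degree} $td(A)$ is the greatest number of nested operators $\Box_T$ and $\N$ in $A$. We write $A^t$ for $\N\cdots\N A$ with $t$ operators $\N$.

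\begin{definition}\label{truth}
A \emph{nested frame} consists of sets $C_0\supseteq C_1\supseteq\cdots$, possibly empty, and equivalence relations $R_1,\dots,R_k$ on $C_0$. Its worlds are the pairs $(t,u)$ with $u\in C_t$. A valuation assigns any set of worlds to each letter, and
\begin{itemize}
\item $(t,u)\models\Box_iA$ iff $(t,v)\models A$ for all $v\in C_t$ with $uR_iv$;
\item $(t,u)\models\Bs A$ iff $(t,v)\models A$ for all $v\in C_t$;
\item $(t,u)\models\Box_TA$ iff $(t',v)\models A$ for all $t'\in\{t,t+1\}$ and $v\in C_{t'}$;
\item $(t,u)\models\N A$ iff $u\in C_{t+1}$ and $(t+1,u)\models A$.
\end{itemize}
The logic $\LN$ is the set of formulas valid in all nested frames.
\end{definition}

Truth at a moment does not depend on earlier moments. So every non-theorem is refuted at moment $0$ of some nested model.

\begin{lemma}
A formula without $\N$ is in $\LN$ iff it is in $LTK_r$.
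\end{lemma}

\begin{proof}
The worlds of a nonempty nested frame form an $LTK_r$-frame. Conversely, take an $LTK_r$-frame with clusters $D_n$, $n\in J$. Put $C_t=\prod_{n\in J}D_n$ for $t\in J$ and $C_t=\emptyset$ otherwise, and define $R_i$ coordinatewise. Then $(t,u)\mapsto u_t$ is a p-morphism onto the given frame. \qed
\end{proof}

A rule $A_1,\dots,A_n/B$ is \emph{admissible} in a logic $L$ if every substitution that sends all $A_j$ into $L$ also sends $B$ into $L$. Axioms are rules with $n=0$. As in \cite{mk,jer}, a \emph{Frege system} for $L$ is a finite set of admissible rules in which all theorems of $L$ have proofs. A proof is a sequence of formulas, each obtained from earlier ones by a substitution instance of a rule. Its \emph{size} is its total length.

A \emph{proof system} for $L$ is a polynomial-time function $P$ from binary words onto $L$ \cite{cr}. The word $w$ is called a $P$-proof of $P(w)$. Frege systems are proof systems in the obvious way. A system $Q$ \emph{p-simulates} $P$ if $P$-proofs can be turned in polynomial time into $Q$-proofs of the same formulas. A system is \emph{polynomially bounded} if every theorem has a proof of size polynomial in its length. We use the following known result.

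\begin{theorem}[Messner \cite{mes}]\label{messner}
If a set is $\mathrm{EXPTIME}$-hard under polynomial-time many-one reductions, then none of its proof systems p-simulates all the others.
\end{theorem}

Let $\HH_0$ be the following calculus in the language without $\Box_T$ and $\N$. It has a finite complete set of classical axioms with modus ponens, the axioms K, T, 5 and necessitation for each $\Box$, and the axioms $\Bs x\to\Box_ix$. By the usual canonical model and type elimination arguments, $\HH_0$ proves exactly the formulas valid in all single clusters, and this set is in EXPTIME (see \cite{gp,brv}).

The \emph{standard calculus} $\HH$ consists of the axioms and rules of $\HH_0$, the rule $x\eqv y\,/\,\N x\eqv\N y$, and the axioms
\[
\begin{array}{c}
\N x\to\N\top,\qquad \N\neg x\eqv\N\top\wedge\neg\N x,\qquad \N(x\wedge y)\eqv\N x\wedge\N y,\\[3pt]
\N\Box x\eqv\N\top\wedge\Box(\N\top\to\N x),\qquad \Box_Tx\eqv\Bs x\wedge\Bs(\N\top\to\N x).
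\end{array}
\]
It is clearly sound for $\LN$. The equivalences for $\N$ are the reduction axioms of public announcement logic \cite{pla}, except that the axiom for letters is absent, because facts may change.

We call an $\HH$-proof \emph{short} if it can be constructed in time polynomial in the data under discussion. Instances of a fixed provable formula, or of a fixed derivable rule, have derivations of linear size, obtained by substitution into a fixed derivation.

\begin{lemma}\label{laws}
The following formulas have short proofs, with $t$ given in unary:
\[
\begin{array}{c}
A^t\to\top^t,\qquad \top^{t+1}\to\top^t,\qquad (\neg A)^t\eqv\top^t\wedge\neg A^t,\\[3pt]
(A\wedge B)^t\eqv A^t\wedge B^t,\qquad (\Box A)^t\eqv\top^t\wedge\Box(\top^t\to A^t),\\[3pt]
(\Box_TA)^t\eqv\top^t\wedge\Bs(\top^t\to A^t)\wedge\Bs(\top^{t+1}\to A^{t+1}).
\end{array}
\]
\end{lemma}

\begin{proof}
For $t=0$ these are instances of fixed provable formulas. Each of them has the form $\Phi(X_1^t,\dots,X_n^t)$, where the $X_j$ do not depend on $t$ and $\Phi$ is one of
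\[
\begin{array}{c}
x\to y,\qquad x\eqv y\wedge\neg z,\qquad x\eqv y\wedge z,\qquad x\eqv y\wedge\Box(y\to z),\\[3pt]
x\eqv y\wedge\Bs(y\to z)\wedge\Bs(y'\to z').
\end{array}
\]
The calculus proves $\N\Box(y\to z)\eqv\N\top\wedge\Box(\N y\to\N z)$. With the rule and the other axioms for $\N$, this makes $\Phi(x_1,\dots,x_n)/\Phi(\N x_1,\dots,\N x_n)$ derivable for each such $\Phi$. Apply this fixed rule $t$ times. \qed
\end{proof}

\begin{lemma}\label{complete}
$\HH$ is a Frege system for $\LN$, and $\LN\in\mathrm{EXPTIME}$.
\end{lemma}

\begin{proof}
Let $td(A)=d$. Take a new letter $q_{B,t}$ whenever $B$ is $\top$ or a subformula of $A$, and $t+td(B)\le d$. Let $\Delta$ be the conjunction of $q_{\top,0}$, the formulas $q_{\N B,t}\eqv q_{B,t+1}$, and the formulas of Lemma~\ref{laws} for these pairs, with $q_{B,t}$ in place of $B^t$.

If $\HH_0$ proves $\Bs\Delta\to q_{A,0}$, then substitution and Lemma~\ref{laws} give an $\HH$-proof of $A$. Otherwise some cluster satisfies $\Delta$ everywhere and refutes $q_{A,0}$. Let $C_t$ be the truth set of $q_{\top,t}$ for $t\le d$, and let it be empty for $t>d$. Make $p$ true at $(t,u)$ iff $q_{p,t}$ is true at $u$. By induction on $B$, the letter $q_{B,t}$ is true at $u$ iff $u\in C_t$ and $(t,u)\models B$. So $A\notin\LN$. This proves completeness and reduces $\LN$ in polynomial time to provability in $\HH_0$. \qed
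\end{proof}

\section{Construction of the Frames $\cf^+$}

In this section we extend a nested frame $\cf$ backwards in time. At the first moment of the extension, fixed formulas will describe an auxiliary structure that includes all subsets of the initial cluster of $\cf$. A new point can be related only to a whole $R_i$-class of old points. So we first arrange that every old point is determined by one of its classes.

A \emph{path} of length $n$ in a nested frame is a sequence $s=(u_0,i_1,u_1,\dots,i_n,u_n)$ with $u_{j-1}R_{i_j}u_j$ and $i_j\ne i_{j+1}$. For every agent $i\ne i_n$ (every agent, if $n=0$) put
\[
K(s,i)=\{s\}\cup\{(s,i,u): u_nR_iu\}.
\]
For fixed $i$ these sets partition the set of paths, and we take them as its $R_i$-classes. The map $s\mapsto u_n$ is surjective and sends each $K(s,i)$ onto an $R_i$-class. Hence pulling back the sets $C_t$ and the valuation along it preserves the truth of all formulas. We call the resulting nested frame \emph{unravelled}.

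We say that $s$ \emph{owns} $K(s,i)$, and that this class has \emph{level} $n\bmod 3$. Every class has one owner, and every point owns its $R_1$-class or its $R_2$-class. The classes owned by a path of length $n$ have level $n$, and its remaining class, if any, has level $n-1$. Since $k\ge2$, it follows that
\begin{equation}\label{own}
\begin{array}{l}
\mbox{a point owns its $R_i$-class, of level $h$, iff}\\
\mbox{none of its other classes has level $h+1\pmod 3$.}
\end{array}
\end{equation}

Now let $\cf$ be unravelled, with $C=C_0\neq\emptyset$. Let $U$ be the set of finite binary \emph{trees} freely generated by pairing from the following leaves: a symbol $\nil$ and all subsets of $C$. We take $U$ disjoint from $C$. Let $\Sigma$ be a finite set of symbols, each interpreted by a binary relation on $U$. We use the \emph{colours}
\[
\f{node},\ \f{in},\ \f{yes},\ \f{no},\ \f{lev}_0,\ \f{lev}_1,\ \f{lev}_2,\ \f{out}_S\ \ (S\in\Sigma),
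\]
identified with the numbers $0,\dots,\ell-1$, where $\ell=|\Sigma|+7$. We add coloured points to $C$ in four steps.

\smallskip
{\it Step 1.} Add the elements of $U$, with colour $\f{node}$. Each starts a new $R_1$-class.

\smallskip
{\it Step 2.} For each $S\in\Sigma$ and each pair with $aSb$, add a point of colour $\f{out}_S$ to the $R_1$-class of $a$, and a point of colour $\f{in}$ to the $R_1$-class of $b$. These two points form an $R_2$-class.

\smallskip
{\it Step 3.} For each $i\le k$, add to each $R_i$-class of $\cf$ one point of colour $\f{lev}_h$, where $h$ is the level of the class.

\smallskip
{\it Step 4.} For each $Z\subseteq C$ and $u\in C$, add a point $g_{Z,u}$ to the $R_1$-class of the leaf $Z$. Its colour is $\f{yes}$ if $u\in Z$, and $\f{no}$ otherwise. If $u$ owns its $R_2$-class, put $g_{Z,u}$ into that class too. If not, add a point of colour $\f{in}$ to the $R_1$-class of $u$, and let it form an $R_2$-class with $g_{Z,u}$.

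\smallskip
All unspecified classes of new points are singletons. No two old classes have been merged, so the relations on $C$ are unchanged. For $t<\ell$ let $G_t$ consist of $C$ and the new points of colour at least $t$. Put $G_{\ell+t}=C_t$ for $t\ge0$. The sets $G_t$ form a nested frame $\cf^+$, which from moment $\ell$ on is a copy of $\cf$.

In the rest of this section formulas are evaluated at moment $0$ of $\cf^+$. The formula $\top^c\wedge\neg\top^{c+1}$ is true exactly at the points of colour $c$, and we denote it by the name of that colour. The formula $e:=\top^\ell$ is true exactly on $C$. Define
\begin{align*}
\dia{S}x&:=\f{node}\wedge\Diamond_1(\f{out}_S\wedge\Diamond_2(\f{in}\wedge\Diamond_1(\f{node}\wedge x))),\\
\f{own}_i&:=e\wedge\neg\textstyle\bigvee_{j\ne i}\bigvee_{h\in\mathbb Z_3}(\Diamond_i\f{lev}_h\wedge\Diamond_j\f{lev}_{h+1}),\\
\f{read}(x)&:=\Diamond_2(\f{own}_2\wedge x)\vee\Diamond_2(\f{in}\wedge\Diamond_1(\f{own}_1\wedge x)),\\
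[x]&:=\f{node}\wedge\Diamond_1(\f{yes}\vee\f{no})\wedge\Box_1(\f{yes}\to\f{read}(x))\wedge\Box_1(\f{no}\to\neg\f{read}(x)).
\end{align*}
These formulas depend only on $k$ and the set of symbols $\Sigma$. The variable $x$ is never in the scope of $\N$ or $\Box_T$, and it occurs just once in $\dia Sx$. Given a valuation, put $\|A\|=\{u\in C:(0,u)\models A\}$.

\begin{lemma}\label{gadget}
Under every valuation on $\cf^+$, at moment $0$:
\begin{enumerate}
\item[(a)] $\dia Sx$ is true exactly at those $a\in U$ for which $x$ is true at some $b$ with $aSb$;
\item[(b)] $[x]$ is true at exactly one point, the leaf $\|x\|\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $\f{out}_S$-points in the $R_1$-class of $a$ correspond to the pairs $aSb$. The $R_2$-partner of such a point lies in the $R_1$-class of $b$, whose only $\f{node}$-point is $b$.

(b) By (\ref{own}) and Step 3, $\f{own}_i$ is true exactly at the owners of the old $R_i$-classes. We claim that $\f{read}(x)$ is true at $g_{Z,u}$ iff $u\in\|x\|$. Suppose $u$ owns its $R_2$-class. This class contains $g_{Z,u}$ and no $\f{in}$-point, so the second disjunct is false, and the first says that $x$ is true at $u$. Otherwise $u$ owns its $R_1$-class, and the $R_2$-class of $g_{Z,u}$ contains no old point. Then the first disjunct is false, and the second says that $x$ is true at $u$.

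Since $C\ne\emptyset$, the first two conjuncts of $[x]$ hold exactly at the leaves $Z\subseteq C$. By the claim, the other two say that $Z\subseteq\|x\|$ and $\|x\|\subseteq Z$. \qed
\end{proof}

From now on $\Sigma$ has ten symbols, so $\ell=17$. The relations $\f{fst}$ and $\f{snd}$ lead from a pair to its components, and $\f{neq}$ is inequality on $U$. The other seven are \emph{predicates}:
\[
\f{Nil},\quad\f{Word},\quad\f{Conf},\quad\f{Parse},\quad\f{Thm},\quad\f{Ent},\quad\f{Val}.
\]
A predicate is a set $Q\subseteq U$, treated as the relation $\{(a,a):a\in Q\}$. We put $\f{Nil}=\{\nil\}$ and interpret the remaining predicates in the next section. Define formulas
\[
\begin{array}{ll}
\nil:=\dia{\f{Nil}}\top,&(x,y):=\dia{\f{fst}}x\wedge\dia{\f{snd}}y,\\[3pt]
\f{One}(x):=\Ds(\f{node}\wedge x\wedge\neg\dia{\f{neq}}x),\qquad&Q(x):=\Ds\dia Qx.
\end{array}
\]
For both trees and formulas, $(x,y,z)$ means $(x,(y,z))$, and so on. We write $Q(x,y)$ for $Q((x,y))$, and similarly for longer tuples. A formula \emph{names} a tree $a$ if $a$ is the only element of $U$ at which it is true. Lemma~\ref{gadget} immediately gives:

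\begin{lemma}\label{names}
Under every valuation on $\cf^+$, at moment $0$, the formula $\nil$ names $\nil$ and $[x]$ names $\|x\|$. The formula $\f{One}(x)$ is true iff $x$ names a tree. If $x$ names $a$ and $y$ names $b$, then $(x,y)$ names $(a,b)$, and $Q(x)$ is true iff $a\in Q$.
\end{lemma}

A \emph{term} is a formula built by pairing from $\nil$ and formulas $[A]$. Each argument occurs once in the pairing formula, so the size of a term is linear in the total size of its leaves. In particular, a tree all of whose leaves are $\nil$ is named by a term of linear size, and we identify the two.

\section{Simulation of Proof Systems by Admissible Inference Rules}

\begin{theorem}\label{main}
Let $k\ge2$, and let $P$ be a polynomial-time function from binary words to theorems of $\LN$. There are a one-premise rule $\rho_P$, admissible in $\LN$, and a polynomial-time algorithm that turns each word $w$ into a proof of $P(w)$ in $\HH+\rho_P$.

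In particular, every proof system for $\LN$ is p-simulated by a Frege system obtained by adding one rule to $\HH$.
\end{theorem}

We do not require $P$ to be onto. So the theorem also covers all proof systems for $LTK_r$ and for classical logic. To prove it, we list finitely many \emph{clauses} describing the computation of $P$ and the truth conditions of Definition~\ref{truth}. The rule $\rho_P$ will discharge their conjunction.

In the clauses, the letters $a,a',b,b',l,m,n,s,v,w$ are called \emph{tree variables}. Each clause is understood to have an additional antecedent $\f{One}(a)$ for every tree variable $a$ in it. We call these antecedents \emph{guards}. The letters $x,x',y,y'$ have no guards. The first clauses are
\[
\f{One}(\nil),\qquad\f{One}([x]),\qquad\f{One}((a,b)).\tag{O}
\]

\paragraph{Clauses for computation.}
Numerals are the trees $\nil$, $(\nil,\nil)$, $(\nil,\nil,\nil)$, and so on. Represent the connectives and a symbol $\f{var}$ by distinct numerals. The \emph{code} of a formula is given by $\code{p_n}=(\f{var},n)$ with $n$ a numeral, $\code\top=(\top,\nil)$, $\code{A\wedge B}=(\wedge,\code A,\code B)$, and $\code{{\circ}A}=(\circ,\code A)$ for unary $\circ$. Let $\widetilde A$ be $A$ with its letters renamed $p_0,p_1,\dots$ in order of first occurrence.

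Fix a deterministic Turing machine with one tape, infinite to the right, that works as follows in polynomial time. On input $w$ it writes the tree $\code{\widetilde{P(w)}}$ in postfix notation, with $0$ for $\nil$ and $1$ for pairing, followed by $\#$. It then halts in state $q_f$ on the first symbol of this output. Represent its states and tape symbols by numerals, and let $q_0$ be the initial state. The clauses (M) are
\begin{gather*}
\f{Word}(\nil),\qquad\f{Word}(w)\to\f{Word}((c,w))\quad(c=0,1),\\
\f{Word}(w)\to\f{Conf}(q_0,\nil,w),\\
\f{Conf}(q,l,\nil)\to\f{Conf}(q,l,(\f{blank},\nil)),\\
\f{Conf}(q,l,(c,w))\to\f{Conf}(q',(c',l),w),\\
\f{Conf}(q,(b,l),(c,w))\to\f{Conf}(q',l,(b,c',w)),\\
\f{Conf}(q_f,l,w)\to\f{Parse}(w,\nil),\\
\f{Parse}((0,w),s)\to\f{Parse}(w,(\nil,s)),\\
\f{Parse}((1,w),(b,a,s))\to\f{Parse}(w,((a,b),s)),\\
\f{Parse}((\#,w),(a,\nil))\to\f{Thm}(a).
\end{gather*}
The third line is included for every state $q$. The fourth is included for every instruction $(q,c)\mapsto(q',c')$ that moves right, and the fifth for every such instruction that moves left. Two further clauses describe the entries of a list:
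\[
\f{Ent}(\nil,(b,v),b),\qquad\f{Ent}(n,v,b)\to\f{Ent}((\nil,n),(b',v),b).\tag{E}
\]

Interpret $\f{Word},\f{Conf},\f{Parse},\f{Thm},\f{Ent}$ as the least subsets of $U$ satisfying (M) and (E), read as statements about trees. Then $\f{Ent}(n,v,b)$ says that $n$ is a numeral and $b$ is the $n$th entry of $v$. The set $\f{Conf}$ contains only configurations of runs on binary inputs, and $\f{Parse}$ rebuilds the output tree on a stack. Hence
\begin{equation}\label{sound}
\mbox{every element of $\f{Thm}$ is the code of a theorem of $\LN$.}
\end{equation}

\paragraph{Clauses for truth.}
We define \emph{tables} and their domains by induction. The tree $\nil$ is a table with empty domain. If $m$ is a table, $v$ is any tree, and $E\subseteq C$ includes the domain of $m$, then $(E,v,m)$ is a table with domain $E$.

A table $(E_0,v_0,E_1,v_1,\dots,E_d,v_d,\nil)$ describes a nested model with sets $E_0\supseteq\dots\supseteq E_d\supseteq\emptyset\supseteq\cdots$. Its relations are inherited from $\cf$. The letter $p_n$ is true at $(t,u)$ iff the $n$th entry of $v_t$ exists and is a subset of $C$ containing $u$. Let $\f{Val}$ consist of the triples $(\code B,m,Z)$ such that $m$ is a table and $Z$ is the set of points at which $B$ is true at moment $0$ of the model described by $m$.

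Write $V(a,m;y)$ for the formula $\f{Val}(a,m,[y])$, and $D(m;x)$ for $V(\code\top,m;x)$. Thus $D(m;x)$ says that $m$ is a table with domain $\|x\|$. Let $m^+$ abbreviate $(b,v,m)$. The remaining clauses are
\begin{align*}
&D(\nil;\bot),\tag{V1}\\
&D(m;x')\wedge\Bs(x'\to x)\to D(([x],v,m);x),\tag{V2}\\
&D(m^+;x)\wedge\f{Ent}(n,v,[y])\to V((\f{var},n),m^+;x\wedge y),\tag{V3}\\
&D(m;x)\wedge V(a,m;y)\to V((\neg,a),m;x\wedge\neg y),\tag{V4}\\
&V(a,m;y)\wedge V(a',m;y')\to V((\wedge,a,a'),m;y\wedge y'),\tag{V5}\\
&D(m;x)\wedge V(a,m;y)\to V((\Box,a),m;x\wedge\Box(e\wedge x\to y)),\tag{V6}\\
&D(m^+;x)\wedge V(a,m;y)\to V((\N,a),m^+;y),\tag{V7}\\
&D(m^+;x)\wedge D(m;x')\wedge V(a,m^+;y)\wedge V(a,m;y')\\
&\quad\to V((\Box_T,a),m^+;x\wedge\Bs(e\wedge x\to y)\wedge\Bs(e\wedge x'\to y')),\tag{V8}\\
&V(a,m;y)\wedge\Bs(y\eqv y')\to V(a,m;y'),\tag{V9}\\
&\f{Thm}(a)\wedge D(m;x)\wedge V(a,m;y)\to\Bs(e\wedge x\to y).\tag{V10}
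\end{align*}
Clause (V6) is included for each of $\Bs,\Box_1,\dots,\Box_k$.

\begin{definition}
Let $\Gamma_P$ be $\Bs$ applied to the conjunction of the guarded clauses {\rm (O), (M), (E)} and {\rm (V1)--(V10)}. With a letter $z$ not occurring in $\Gamma_P$, put
\[
\rho_P:=\frac{\Gamma_P\wedge\top^\ell\to z^\ell}{z}.
\]
\end{definition}

\begin{lemma}\label{adm}
The rule $\rho_P$ is admissible in $\LN$.
\end{lemma}

\begin{proof}
Let $\cf$ be a nonempty unravelled frame, and form $\cf^+$ with the interpretations above. We first show that $\Gamma_P$ is true at moment $0$ of $\cf^+$ under every valuation.

A clause with a false guard is true. If all its guards are true, its tree variables name trees. By Lemma~\ref{names}, the clause then expresses the corresponding statement about these trees, with each $[B]$ read as $\|B\|$. We check these statements.
\begin{itemize}
\item (O) holds by Lemma~\ref{names}, and (M) and (E) by the choice of the predicates.
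\item (V1) and (V2) follow from the definition of a table.
\item (V3)--(V8) are the truth conditions in the model described by a table. For (V7) and (V8), note that $m$ describes the model of $m^+$ with its first moment removed. For (V6) and (V8), note that $e$ defines $C$ and that $\cf^+$ induces the original relations on $C$. For example,
\[
\|x\wedge\Box_i(e\wedge x\to y)\|=\{u\in\|x\|:\forall u'\in\|x\|\ (uR_iu'\Rightarrow u'\in\|y\|)\}.
\]
\item The antecedent of (V9) gives $\|y\|=\|y'\|$.
\item In (V10), the tree $a$ codes a theorem by (\ref{sound}). So its truth set $\|y\|$ is the whole domain $\|x\|$.
\end{itemize}
As the valuation was arbitrary, every substitution instance of $\Gamma_P$ is also true at moment $0$.

Now suppose $\sigma(z)\notin\LN$. Then $\sigma(z)$ is false at a world $(0,u)$ of a model on an unravelled frame $\cf$. Copy its valuation to the moments $\ell,\ell+1,\dots$ of $\cf^+$, and extend it arbitrarily to the earlier moments. At the world $(0,u)$ of $\cf^+$, the formulas $\sigma(\Gamma_P)$ and $\top^\ell$ are true, while $\sigma(z)^\ell$ is false. So $\sigma$ does not send the premise to a theorem. \qed
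\end{proof}

\begin{lemma}\label{reflect}
From a word $w$, with $A=P(w)$, one can construct in polynomial time substitutions $\sigma_1,\dots,\sigma_N$ and an $\HH$-proof of
\[
\sigma_1(\Gamma_P)\wedge\dots\wedge\sigma_N(\Gamma_P)\wedge\top^\ell\to A^\ell.
\]
\end{lemma}

\begin{proof}
We derive $e\to A^\ell$ by classical steps from instances of clauses and from formulas with short $\HH$-proofs. Tree variables will always be replaced by terms. The guard for a term follows from (O), with one instance for each subterm, so we do not mention guards again.

Following the run of the machine on $w$, and then the parsing of its output, we obtain $\f{Thm}(\code{\widetilde A})$ from (M). This takes polynomially many instances of polynomial size.

Let $d=td(A)$, and let $r_0,\dots,r_{j-1}$ be the letters of $A$ in order of first occurrence. For a subformula $B$ of $A$, let $c_B$ be the code of $B$ after the renaming $r_i\mapsto p_i$. Thus $c_A=\code{\widetilde A}$. Define terms $m_{d+1}=\nil$ and, for $t\le d$,
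\[
v_t=([r_0^{\ell+t}],\dots,[r_{j-1}^{\ell+t}],\nil),\qquad m_t=([\top^{\ell+t}],v_t,m_{t+1}).
\]
They have polynomial size. From (V1), (V2) and Lemma~\ref{laws} we obtain $D(m_t;\top^{\ell+t})$ for $t=d,d-1,\dots,0$. Next we derive
\begin{equation}\label{tarski}
V(c_B,m_t;B^{\ell+t})
\end{equation}
for all subformulas $B$ of $A$ and all $t$ with $t+td(B)\le d$, by induction on $B$.

For $B=\top$ this has just been done. For $B=r_i$, the clauses (E) give $\f{Ent}(i,v_t,[r_i^{\ell+t}])$, and we apply (V3). For compound $B$ we apply the clause among (V4)--(V8) that belongs to its main connective. In these clauses we take $x=\top^{\ell+t}$ and $x'=\top^{\ell+t+1}$. Where $m^+$ occurs we take $m^+=m_t$ and $m=m_{t+1}$, and otherwise $m=m_t$. The antecedents have already been derived, by the induction hypothesis.

In each case the result is $V(c_B,m_t;Y)$ for a formula $Y$ such that $Y\eqv B^{\ell+t}$ has a short proof. This follows from Lemma~\ref{laws}, which also gives $\top^{\ell+t}\to e$. Necessitation applied to this equivalence, followed by (V9), yields (\ref{tarski}). Each pair $(B,t)$ is treated once, and all formulas involved have polynomial size.

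Finally, (V10) with $a=c_A$, $m=m_0$, $x=e$ and $y=A^\ell$ gives $\Bs(e\wedge e\to A^\ell)$, and hence $e\to A^\ell$.

Every instance of a clause follows from an instance of $\Gamma_P$. Modal rules were applied only to theorems of $\HH$. So the classical deduction theorem, which has polynomial overhead, gives the required proof. \qed
\end{proof}

The rule discharges only one instance of $\Gamma_P$, so it remains to merge the instances.

\begin{lemma}\label{merge}
From substitutions $\sigma_1,\dots,\sigma_N$ for the letters of $\Gamma_P$ one can construct in polynomial time a substitution $\sigma$ and $\HH$-proofs of $\sigma(\Gamma_P)\to\sigma_j(\Gamma_P)$ for all $j\le N$.
\end{lemma}

\begin{proof}
Let $\bar x$ list the letters of $\Gamma_P$. Put
\[
g_j=\sigma_j(\Gamma_P),\qquad h_j=g_1\wedge\dots\wedge g_{j-1}\wedge\neg g_j,\qquad\sigma(x_i)=\bigvee_{j\le N}(h_j\wedge\sigma_j(x_i)).
\]
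The $h_j$ contradict each other, so $h_j\to(\sigma(x_i)\eqv\sigma_j(x_i))$ has a short classical proof. Each $g_j$ begins with $\Bs$, so the S5 axioms give a short proof of $h_j\to\Bs h_j$. Therefore we have short proofs of
\[
h_j\to\Bs\textstyle\bigwedge_i(\sigma(x_i)\eqv\sigma_j(x_i)).
\]
No letter of $\Gamma_P$ is in the scope of $\N$ or $\Box_T$. Hence the fixed formula
\[
\Bs\textstyle\bigwedge_i(x_i\eqv x'_i)\to(\Gamma_P(\bar x)\eqv\Gamma_P(\bar x')),
\]
with new letters $\bar x'$, is valid, and it is provable by Lemma~\ref{complete}. Its instances give $h_j\to(\sigma(\Gamma_P)\eqv g_j)$. Since $h_j$ implies $\neg g_j$, we obtain $\sigma(\Gamma_P)\to\neg h_j$ for every $j$. From these formulas we derive $\sigma(\Gamma_P)\to g_j$ for $j=1,\dots,N$ in turn. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
The rule $\rho_P$ is admissible by Lemma~\ref{adm}. Given $w$, Lemmas~\ref{reflect} and~\ref{merge} produce in polynomial time an $\HH$-proof of $\sigma(\Gamma_P)\wedge\top^\ell\to P(w)^\ell$. Put $\sigma(z)=P(w)$ and apply $\rho_P$ once. \qed
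\end{proof}

\section{Consequences for Frege Systems and Admissibility}

\begin{lemma}\label{re}
Let $L$ be $LTK_r$ or $\LN$. Then $L$ is $\mathrm{EXPTIME}$-hard. For every recursively enumerable set $\mathcal R$ of rules admissible in $L$, some proof system for $L$ is p-simulated by no Frege system contained in $\mathcal R$.
\end{lemma}

\begin{proof}
Validity in ${\bf K}$ with the universal modality is EXPTIME-hard \cite{hem,brv}. Regard $\f{node},\f{in},\f{out}_S$ as new letters. Translate a formula $A$ of that logic to $A^*$ by replacing $\Diamond B$ with $\dia SB$, and the universal box of $B$ with $\Bs(\f{node}\to B)$. In any cluster, $\dia S$ defines a Kripke model on the points satisfying $\f{node}$. By Steps 1 and 2, every Kripke model arises in this way. So $A$ is valid iff $\f{node}\to A^*$ is in $L$, and the translation has linear size.

Define a proof system $Q$ for $L$ with two kinds of proofs. The first kind is an accepting run of a decision procedure for $L$. The second is a finite run of the enumeration of $\mathcal R$, together with a proof using the rules listed in that run. Then $Q$ p-simulates every Frege system contained in $\mathcal R$. By Theorem~\ref{messner}, some proof system for $L$ is not p-simulated by $Q$. \qed
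\end{proof}

\begin{theorem}\label{cons}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] For every Frege system $F$ for $\LN$ there is an admissible rule $\rho$ such that $\HH+\rho$ p-simulates $F$, but $F$ does not p-simulate $\HH+\rho$.
\item[(b)] The set of rules admissible in $\LN$ is not recursively enumerable. In particular, it is undecidable and has no recursively enumerable basis over $\HH$.
\item[(c)] Some Frege system for $\LN$ is polynomially bounded iff $\mathrm{NP}=\mathrm{EXPTIME}$.
\item[(d)] Some Frege system for $\LN$ has polynomial-size proofs of all classical tautologies iff $\mathrm{NP}=\mathrm{coNP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{re}, some proof system $P$ is not p-simulated by $F$. Apply Theorem~\ref{main} to the system that accepts both $P$-proofs and $F$-proofs.

(b) Otherwise Lemma~\ref{re}, applied to the set of all admissible rules, would contradict Theorem~\ref{main}. The rules derivable from $\HH$ and a recursively enumerable set of rules are again recursively enumerable.

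(c) A nonempty set has a polynomially bounded proof system iff it is in NP \cite{cr}. By Theorem~\ref{main}, such a system for $\LN$ yields a polynomially bounded Frege system. The logic is EXPTIME-complete by Lemmas~\ref{complete} and~\ref{re}.

(d) Argue in the same way with the coNP-complete set of tautologies. \qed
\end{proof}

Lemma~\ref{re} also shows the role of $\N$. According to \cite{lr14}, admissibility in $LTK_r$ is decidable. Given that result, the analogue of Theorem~\ref{main} fails for $LTK_r$: some proof system for $LTK_r$ is p-simulated by none of its own Frege systems, although it is p-simulated by a Frege system for $\LN$. None of our theorems depends on \cite{lr14}.

Part (a) concerns polynomial-time translation of proofs. By (c), a superpolynomial gain in \emph{size} over every Frege system would imply $\mathrm{NP}\ne\mathrm{EXPTIME}$. Over the standard calculus we can prove such a gain outright.

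Read the letters $a_1,\dots,a_n$ and $b_1,\dots,b_n$ as binary numbers $a$ and $b$. Let $a<b$ be a Boolean formula of polynomial size comparing them, and put
\begin{align*}
\theta_n&:=\bigwedge_{j\le n}\big((\Box_1a_j\vee\Box_1\neg a_j)\wedge(\Box_2b_j\vee\Box_2\neg b_j)\big)\wedge\Diamond_1(a<b)\wedge\Diamond_2(b<a),\\
\tau_n&:=\neg\Bs\theta_n.
\end{align*}
The formula $\theta_n$ says that each of two agents knows her own number and considers it possible that the other number is larger. It fails at a point where the largest number in the cluster occurs. So $\tau_n$ is a theorem. The counting step in the next proof is in the spirit of Gottlob's analysis of trees of NP queries \cite{got}.

\begin{theorem}\label{gap}
Let $k\ge2$. Every $\HH$-proof of $\tau_n$ has size at least $2^{n/3-1}$. There is an admissible rule $\rho$ such that the formulas $\tau_n$ have proofs of size $n^{O(1)}$ in $\HH+\rho$.
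\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{main} for $P(w)=\tau_{|w|+1}$. For the lower bound, take an $\HH$-proof of $\tau_n$ of size $s$. Delete every $\N$ and replace every $\Box_T$ by $\Bs$.

Let $M=2^n-2$, and consider the points $0,\dots,M$. At the point $u$ let $\{a,b\}=\{u,u+1\}$, with $a$ even and $b$ odd. Let $R_1$ be equality of $a$, let $R_2$ be equality of $b$, and let the other $R_i$ be the identity. Related points differ by at most one, and $\theta_n$ is true at every $u<M$. For $j\le M$ define $\models_j$ as usual, except that $\Bs B$ means that $B$ is true on $[0,j]$.

Call $j<M$ a \emph{change} for $A$ if some subformula $\Bs B$ of $A$ has different values under $\models_j$ and $\models_{j+1}$. We claim that the number $c(A)$ of changes is at most $2\nu^2$, where $\nu$ is the number of occurrences of $\Bs$ in $A$. By summing over maximal subformulas of the form $\Bs B$, it suffices to treat $A=\Bs B$. We use induction.

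Let $B_1,\dots,B_l$ be the maximal occurrences in $B$ of subformulas beginning with $\Bs$, containing $\nu_1\ge\dots\ge\nu_l$ occurrences of $\Bs$. If $l=0$, then $c(A)\le1$. Otherwise the changes for $B_2,\dots,B_l$ cut the range of $j$ into at most $1+\sum_{i\ge2}c(B_i)$ intervals. Within one interval the truth set of $B$ is one of two sets $Z_0,Z_1$, according to the value of $B_1$. Each statement $[0,j]\subseteq Z_\varepsilon$ changes its value at most once. So the interval has at most two changes for $A$ that are not changes for $B_1$. Therefore
\[
c(A)\le c(B_1)+3\sum_{i\ge2}c(B_i)+2\le2\Big(\nu_1^2+3\sum_{i\ge2}\nu_i^2\Big)+2\le2\Big(\sum_i\nu_i\Big)^2+2\le2\nu^2.
\]

Thus the lines of the proof have at most $2s^2$ changes in total. Suppose that $M+1>s(2s^2+1)$. Then for some $j\le M-s$, all subformulas of the proof have the same truth sets under $\models_j$ and $\models_{j+s}$. Work with $\models_j$. If a subformula $\Bs B$ of the proof is true, then $B$ is true on all of $[0,j+s]$.

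We show that line number $i\geq 1$ is true on $[0,j+s-i]$. The axioms $\Bs B\to B$ and $\Bs B\to\Box_hB$ in the proof are true on $[0,j+s-1]$ by the last observation. All other axioms, including the translated temporal ones, are true everywhere. Modus ponens preserves truth at each point, and the rule for $\N$ has become repetition. Necessitation for an agent loses at most one point of the interval. Necessitation for $\Bs$ gives a formula true everywhere, since $i\le s$ and so its premise is true on $[0,j]$.

Hence $\tau_n$ is true at $0$. But $j<M$, so $\Bs\theta_n$ is true as well, a contradiction. It follows that $2^n\le s(2s^2+1)+1\le4s^3$, which gives the bound. \qed
\end{proof}

The construction of $\cf^+$ uses two agents in an essential way. We leave open how much admissible rules can shorten proofs when there is only one.

\begin{thebibliography}{99}

\bibitem{aj} Akbar Tabatabai, A., Jalali, R.: Universal proof theory: feasible admissibility in intuitionistic modal logics. Ann. Pure Appl. Logic 176(2), 103526 (2025)

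\bibitem{bghp} van Benthem, J., Gerbrandy, J., Hoshi, T., Pacuit, E.: Merging frameworks for interaction. J. Philos. Logic 38, 491--526 (2009)

\bibitem{brv} Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)

\bibitem{cr} Cook, S.A., Reckhow, R.A.: The relative efficiency of propositional proof systems. J. Symb. Logic 44, 36--50 (1979)

\bibitem{fhmv} Fagin, R., Halpern, J.Y., Moses, Y., Vardi, M.Y.: Reasoning about Knowledge. MIT Press (1995)

\bibitem{ghi} Ghilardi, S.: Unification in intuitionistic logic. J. Symb. Logic 64, 859--880 (1999)

\bibitem{gp} Goranko, V., Passy, S.: Using the universal modality: gains and questions. J. Logic Comput. 2, 5--30 (1992)

\bibitem{got} Gottlob, G.: NP trees and Carnap's modal logic. J. ACM 42, 421--457 (1995)

\bibitem{hem} Hemaspaandra, E.: The price of universality. Notre Dame J. Formal Logic 37, 174--203 (1996)

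\bibitem{hru} Hrube\v s, P.: On lengths of proofs in non-classical logics. Ann. Pure Appl. Logic 157, 194--205 (2009)

\bibitem{jer} Je\v r\'abek, E.: Frege systems for extensible modal logics. Ann. Pure Appl. Logic 142, 366--379 (2006)

\bibitem{kp} Kraj\'\i\v cek, J., Pudl\'ak, P.: Propositional proof systems, the consistency of first order theories and the complexity of computations. J. Symb. Logic 54, 1063--1079 (1989)

\bibitem{lor} Lorenzen, P.: Einf\"uhrung in die operative Logik und Mathematik. Springer (1955)

\bibitem{lr14} Lukyanchuk, A., Rybakov, V.: Linear intransitive temporal logic of knowledge $LTK_r$, decision algorithms, inference rules. arXiv:1407.7136 (2014)

\bibitem{lr15} Luk'yanchuk, A.N., Rybakov, V.V.: Admissible inference rules in the linear logic of knowledge and time $LTK_r$ with intransitive time relation. Siberian Math. J. 56(3), 455--470 (2015)

\bibitem{mes} Messner, J.: On optimal algorithms and optimal proof systems. In: STACS 1999. LNCS, vol. 1563, pp. 541--550. Springer (1999)

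\bibitem{mk} Mints, G., Kojevnikov, A.: Intuitionistic Frege systems are polynomially equivalent. Zapiski Nauchn. Sem. POMI 316, 129--146 (2004)

\bibitem{paw} Pawlowski, P.: Unification for modal logic K is undecidable. A short note. arXiv:2612.01898 (2026)

\bibitem{pla} Plaza, J.: Logics of public communications. Synthese 158, 165--179 (2007)

\bibitem{ryb} Rybakov, V.V.: Admissibility of Logical Inference Rules. Elsevier (1997)

\bibitem{tho} Thomason, S.K.: Reduction of tense logic to modal logic, I. J. Symb. Logic 39, 549--551 (1974)

\bibitem{wz} Wolter, F., Zakharyaschev, M.: Undecidability of the unification and admissibility problems for modal and description logics. ACM Trans. Comput. Logic 9(4) (2008)

\end{thebibliography}

\end{document}
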